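# SUBQUADRATIC PROJECTION COMPLEXITY FOR PSEUDOMONOTONE AND NONVANISHING QUASIMONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be $L$-Lipschitz on a Hilbert space $H$, let $C$ be a closed convex set in a ball of radius $D$, and put $N=LD/\varepsilon$. Tseng-type methods for generalized monotone variational inequalities are guaranteed to reach residual $\varepsilon$ after $O(N^2)$ projections onto $C$. We go below this bound in two cases. If $A$ is quasimonotone on $H$ and bounded away from zero on $C$, a method with one projection per iteration converges strongly, and its residual decays at the optimal rate $O(1/n)$. If $A$ is pseudomonotone on $H$, with zeros allowed, then $O(N^{3/2}\log^2N)$ projections suffice, at the price of $O(N^7)$ evaluations of $A$. In contrast, in infinite dimensions, deterministic methods need $\Omega(N^2/\log^2N)$ projections on general quasimonotone problems, however large their finite budget of evaluations.

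*2020 Mathematics Subject Classification:* 47J20, 47J25, 65K15, 90C60.

*Keywords:* Hilbert space, projection complexity, quasimonotone, strong convergence, variational inequality.

## 1. INTRODUCTION

This paper asks how many projections are needed to solve a variational inequality problem (VIP) whose operator is not monotone. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The VIP is to find $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $S$ for its solution set and
$$S_D=\{p\in C:\langle Ay,y-p\rangle\ge0\ \ \forall y\in C\}$$
for the set of dual (Minty) solutions. With $N_C$ the normal cone of $C$, we measure accuracy by
$$\operatorname{res}(x)=\operatorname{dist}\big(0,\,Ax+N_C(x)\big),\quad x\in C.$$
This quantity dominates the natural residual $\|x-P_C(x-Ax)\|$.

The extragradient method of Korpelevich [11] projects onto $C$ twice per iteration. Projections can be the dominant cost, and Tseng's method [19] uses only one:
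$$y_n=P_C(w_n-\lambda Aw_n),\qquad w_{n+1}=y_n-\lambda(Ay_n-Aw_n).\tag{1.2}$$
Liu and Yang [13] studied such methods for quasimonotone operators. Kajola, Narain and Maharaj [10] added inertia, a viscosity term and a demimetric fixed point constraint to (1.2). They take $A$ to be quasimonotone, Lipschitz and sequentially weakly continuous on all of $H$. Their design aims to save projections and to speed up convergence, but they give no rate. We pursue these two aims for the VIP itself.

Suppose that $A$ is $L$-Lipschitz and $x_0\in C\subset B(x_0,D)$, and put $N=LD/\varepsilon$. When $S_D\ne\emptyset$, extragradient-type methods reach residual $\varepsilon$ in $O(N^2)$ iterations; see Dang and Lan [6], and [20] for recent work on quasimonotone problems. For monotone and comonotone problems, anchoring improves this to $O(N)$, up to a logarithm in some versions [2, 7, 12, 23]. Methods that trade projections for evaluations are known in convex minimization [18]. The algorithm of Anagnostides, Farina, Sandholm and Zhang [1] needs only $S_D\neq\emptyset$, but its cost grows with the dimension. We know of no dimension-free bound of order below $N^2$ for Lipschitz pseudomonotone or quasimonotone operators without further smoothness, growth or error bound assumptions.

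We prove the following bounds on the number of projections. The lower bounds concern deterministic methods in infinite dimensions, with an arbitrary finite budget of evaluations of $A$.

| Hypothesis on $A$ | Sufficient | Necessary |
|---|---|---|
| quasimonotone on $H$, $\lVert Ax\rVert\ge LD$ on $C$ | $O(N)$ | $\Omega(N)$ |
| pseudomonotone on $H$ | $O(N^{3/2}\log^2N)$ | $\Omega(N)$ |
| quasimonotone on $H$, $S_D\ne\emptyset$ | $O(N^2)$ | $\Omega(N^2/\log^2N)$ |

The first and third upper bounds come from one algorithm, which uses at most two evaluations per projection (Theorem 3.5). Under the assumptions on $A$ in [10], it converges strongly with residual $O(1/n)$ whenever the VIP is solvable and $A$ has no zero in $C$. The second upper bound (Theorem 3.10) uses $O(N^7)$ evaluations, and we do not know whether its exponent $3/2$ is optimal. It already shows that pseudomonotone problems need polynomially fewer projections than quasimonotone ones.

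Both improvements use generalized monotonicity *outside* $C$, which the usual convergence proofs exploit only qualitatively. They fail if it is assumed on $C$ alone (Theorem 4.4).

Section 2 collects the tools. Section 3 contains the algorithms and their analysis. Section 4 gives the examples that prove the lower bounds.

## 2. PRELIMINARIES

Throughout, $B(x,R)$ is a closed ball and $Mx=Ax+N_C(x)$ for $x\in C$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except in the asymptotic statements about a fixed problem in Theorem 3.5(ii) and its proof. The operator $A$ is called

(a) *pseudomonotone* on $K$ if $\langle Ax,y-x\rangle\ge0\Rightarrow\langle Ay,y-x\rangle\ge0$ for all $x,y\in K$;

(b) *quasimonotone* on $K$ if $\langle Ax,y-x\rangle>0\Rightarrow\langle Ay,y-x\rangle\ge0$ for all $x,y\in K$.

For continuous $A$, the set $S_D$ is closed, convex and contained in $S$. By definition,
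$$\langle r,z-p\rangle\ge0\qquad(z\in C,\ r\in Mz,\ p\in S_D).\tag{2.1}$$

**Lemma 2.1.** ([3, 22]) *If $K$ is nonempty, bounded, closed and convex, and $A$ is continuous and pseudomonotone on $K$, then the VIP on $K$ has a solution, and every solution is a dual solution.*

**Lemma 2.2.** ([19]; see also [10, (3.7)]) *Let $K$ be closed and convex, $A$ be $L$-Lipschitz, $\lambda>0$ and $p\in K$. If $y=P_K(w-\lambda Aw)$ and $w^+=y-\lambda(Ay-Aw)$, then*
$$\|w^+-p\|^2\le\|w-p\|^2-(1-\lambda^2L^2)\|w-y\|^2-2\lambda\langle Ay,y-p\rangle.$$

**Lemma 2.3.** ([21]) *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+c_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $a_n\to0$.*

**Lemma 2.4.** (cf. [9]) *Let $A$ be continuous and quasimonotone on $H$. If $Ax\ne0$ and $\langle Ax,y-x\rangle\ge0$, then $\langle Ay,y-x\rangle\ge0$.*

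*Proof.* Apply (b) to $x$ and $y+tAx$, and let $t\downarrow0$. ∎

## 3. MAIN RESULTS

**Assumption 3.1.**

(A1) $C\subset H$ is closed and convex, and a point $x_0\in C$ is given.

(A2) $A$ is quasimonotone and $L$-Lipschitz on $H$.

The first lemma shows that, where $A$ does not vanish, the failure of monotonicity of $M$ is proportional to the residual. Inequality (3.1) is a derivative-free, quantitative counterpart of the Jacobian criteria for generalized monotonicity (see Crouzeix and Ferland [4]).

**Lemma 3.2.** *Let Assumption 3.1 hold and let $Ax\ne0$. For every $y\in H$,*
$$\langle Ay-Ax,y-x\rangle\ge-\frac{2L\|y-x\|}{\|Ax\|}\,|\langle Ax,y-x\rangle|.\tag{3.1}$$
*If moreover $x,y\in C$, $r\in Mx$, $r'\in My$ and $2L\|y-x\|\le\|Ax\|$, then*
$$\langle r'-r,y-x\rangle\ge-\frac{2L\|r\|}{\|Ax\|}\,\|y-x\|^2.\tag{3.2}$$

*Proof.* Put $e=Ax/\|Ax\|$, $t=\langle e,y-x\rangle$ and $y'=y-te$. Then $\langle Ax,y'-x\rangle=0$, so $\langle Ay',y'-x\rangle\ge0$ by Lemma 2.4. Since $\|y'-x\|\le\|y-x\|$,
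$$\langle Ay-Ax,y-x\rangle=\langle Ay-Ay',y'-x\rangle+\langle Ay',y'-x\rangle+t\langle Ay-Ax,e\rangle\ge-2L|t|\,\|y-x\|.$$
This is (3.1).

Now put $\kappa=2L\|y-x\|/\|Ax\|\le1$ and $m=\langle r-Ax,x-y\rangle\ge0$. Then $|\langle Ax,y-x\rangle|\le\|r\|\|y-x\|+m$. Also $\langle r'-Ay,y-x\rangle\ge0$. Hence (3.1) gives
$$\langle r'-r,y-x\rangle\ge m-\kappa\big(\|r\|\|y-x\|+m\big)\ge-\kappa\|r\|\|y-x\|.\qquad∎$$

### 3.1. Quasimonotone operators

Set $\lambda=1/(4L)$. The inner step below is a variant of the composite fast extragradient step of [2, 12], with the anchor written as a Tikhonov term. The restart is a hyperplane step in the spirit of Solodov and Svaiter [17].

**Algorithm 3.3.** Restarted anchored Tseng-type method.

**Local run** $\mathcal L(x,\rho)$, for $x\in C$ and $0<\rho\le\|Ax\|/(150L)$.

*Stage $0$.* Compute
$$z=P_C(x-\lambda Ax),\qquad r=(x-z)/\lambda-Ax+Az.\tag{3.3}$$

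*Stage $j\ge1$.* Put $\mu=2^{1-j}L$ and $Fv=Av+\mu(v-x)$. Replace $(z,r)$ by $(z^+,r^+)$ a total of $20\cdot2^j$ times, where
$$\begin{cases}s=r+\mu(z-x),\qquad w=z-\lambda s,\\ z^+=P_C(z-\lambda Fw),\\ r^+=(z-z^+)/\lambda-Fw+Az^+.\end{cases}\tag{3.4}$$

At the end of each stage, including stage $0$, *exit* with $(z,r)$ if $\|z-x\|>\rho$.

**Restarts.** Choose $D>0$. Given $x_k$, stop if $Ax_k=0$. Otherwise put $\rho_k=\min\{D,\|Ax_k\|/(150L)\}$ and run $\mathcal L(x_k,\rho_k)$. If the run exits with $(z,r)$, set
$$x_{k+1}=P_C\Big(x_k-\frac{\rho_k}{2}\frac r{\|r\|}\Big).$$

Every computed pair satisfies $r\in Mz$, so $\operatorname{res}(z)\le\|r\|$.

**Lemma 3.4.** *Under Assumption 3.1, a local run has the following properties.*

(i) *Stages $0,\dots,j$ use at most $40\cdot2^j$ projections. If the run does not exit at stage $j$, that stage ends with $\|r\|\le5\cdot2^{-j}L\rho$.*

(ii) *At an exit, $r\ne0$, $\rho<\|z-x\|\le\|Ax\|/(4L)$ and*
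$$\langle r,x-z\rangle\ge\tfrac12\|r\|\|x-z\|.\tag{3.5}$$

(iii) *Throughout stage $j\ge1$, we have $\|z-x\|\le25\rho$, $\|Az\|\ge125L\rho$ and $\|r\|\le29\mu\rho$.*

*Proof.* In stage $0$, the vector $r$ differs from $4L(x-z)$ by at most $L\|x-z\|$, and $\|z-x\|\le\lambda\|Ax\|$. This gives (i) and (ii) for $j=0$. If there is no exit, stage $1$ starts with
$$\|z-x\|\le\rho,\qquad\|s\|\le4\mu\rho.\tag{3.6}$$

Consider any stage that starts with (3.6). Put $d=(z-z^+)/\lambda$ and $s^+=r^++\mu(z^+-x)$. The map $\lambda F$ is $\frac12$-Lipschitz, and
$$s^+-d=Fz^+-Fw,\qquad w-z^+=\lambda(d-s),\qquad z=P_C(z+\lambda s-\lambda Fz).$$
Therefore
$$\|s^+-d\|\le\tfrac12\|s-d\|,\qquad\|d\|\le\|s-Fz+Fw\|\le\tfrac32\|s\|.\tag{3.7}$$
We claim that every step of the stage satisfies
$$\|s^+\|^2\le\Big(1-\frac{\lambda\mu}2\Big)\|s\|^2-\frac12\|s-d\|^2.\tag{3.8}$$

Suppose that this holds for the earlier steps. Each of them multiplied $\|s\|$ by at most $1-\lambda\mu/4$. So, by (3.6) and (3.7),
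$$\|z-x\|\le\rho+\tfrac32\lambda\cdot4\mu\rho\cdot\frac4{\lambda\mu}=25\rho.$$
The other bounds in (iii) follow at the current point. Moreover $\|z^+-z\|\le\frac32\rho$, so (3.2) applies and gives
$$\langle r^+-r,z^+-z\rangle\ge-\tfrac{58}{125}\mu\|z^+-z\|^2.$$
Hence $2\langle s-s^+,d\rangle\ge\lambda\mu\|d\|^2$, and
$$\|s^+\|^2=\|s\|^2+\|s^+-d\|^2-\|s-d\|^2-2\langle s-s^+,d\rangle\le\|s\|^2-\tfrac34\|s-d\|^2-\lambda\mu\|d\|^2.$$
Since $\lambda\mu\le\frac14$, we have $\frac14\|s-d\|^2+\lambda\mu\|d\|^2\ge\frac{\lambda\mu}2\|s\|^2$. This proves (3.8), and with it (iii).

The stage has $10/(\lambda\mu)$ steps, so it ends with $\|s\|\le4e^{-5/2}\mu\rho\le\mu\rho/3$. Recall that $r=s+\mu(x-z)$.

If $\|z-x\|\le\rho$, then $\|r\|\le\frac43\mu\rho$, and (3.6) holds again after $\mu$ is halved. If $\|z-x\|>\rho$, then
$$\langle r,x-z\rangle\ge\tfrac23\mu\|x-z\|^2,\qquad\|r\|\le\tfrac43\mu\|x-z\|.$$
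These inequalities and (iii) give (ii). The count in (i) is a geometric sum. ∎

**Theorem 3.5.** *Let Assumption 3.1 hold.*

(i) *Suppose that $S_D\ne\emptyset$, $D\ge\operatorname{dist}(x_0,S_D)$ and $0<\varepsilon\le LD$. Put $g=\inf\{\|Ax\|:x\in C\cap B(x_0,2D)\}$. Algorithm 3.3 finds a point with residual at most $\varepsilon$ after*
$$O\Big(\frac{LD}{\varepsilon}\Big(1+\frac{LD}{\max\{g,\varepsilon\}}\Big)\Big)$$
*projections and evaluations of $A$.*

(ii) *Suppose that $S\ne\emptyset$ and that $\|A\|$ is bounded away from zero on bounded subsets of $C$. The latter holds if $A$ is sequentially weakly continuous and has no zero in $C$. Then, for any $D>0$, there are finitely many restarts, the iterates $z_n$ converge strongly to a point of $S$, and $\operatorname{res}(z_n)=O(1/n)$.*

*Proof.* Let $p\in S_D$. At an exit, (2.1) and (3.5) give $\langle r,x_k-p\rangle\ge\rho_k\|r\|/2$. Hence
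$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\rho_k^2/4.\tag{3.9}$$

(i) Take $p=P_{S_D}x_0$, so that all anchors $x_k$ lie in $B(x_0,2D)$. If $\|Ax_k\|\le\varepsilon$, then $\operatorname{res}(x_k)\le\varepsilon$. Until this happens,
$$\rho_k\ge\rho_*:=\min\{D,\max\{g,\varepsilon\}/(150L)\}\ge\varepsilon/(150L).$$
By Lemma 3.4(i), run $k$ exits or reaches $\|r\|\le\varepsilon$ within $O(L\rho_k/\varepsilon)$ steps. By (3.9), the runs that exit satisfy $\sum\rho_k\le\sum\rho_k^2/\rho_*\le4D^2/\rho_*$. The last run has $\rho_k\le D$. The bound follows.

(ii) If $A$ is sequentially weakly continuous, a weak cluster point of a bounded sequence $v_n\in C$ with $Av_n\to0$ is a zero of $A$ in $C$. This proves the second sentence of the statement.

By Lemma 2.4, $S=S_D$. The anchors are bounded by (3.9), so $\inf\rho_k>0$. By (3.9) again, some run $\mathcal L(x,\rho)$ never exits. If that run starts at step $n_0$, parts (i) and (iii) of Lemma 3.4 give $\|r_n\|\le2320L\rho/(n-n_0)$.

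Next we show that weak cluster points of $(z_n)$ lie in $S_D$. Fix $c\in C$ and put
$$c_n=c+\big(\|r_n\|\|c-z_n\|+1/n\big)\frac{Az_n}{\|Az_n\|^2}.$$
Then $c_n\to c$, because $\|Az_n\|\ge125L\rho$. Also $\langle Az_n,c_n-z_n\rangle>0$, so $\langle Ac_n,c_n-z_n\rangle\ge0$. Passing to the limit gives $\langle Ac,c-\bar z\rangle\ge0$ for each weak cluster point $\bar z$.

Now let $p=P_{S_D}x$, $a_n=\|z_n-p\|^2$ and $b_n=\langle x-p,z_{n+1}-p\rangle$. By the preceding paragraph, $\limsup b_n\le0$. In a step from $z=z_n$ to $z^+=z_{n+1}$, inequality (2.1) gives $\langle s^+,z^+-p\rangle\ge\mu(a_{n+1}-b_n)$. Also $a_n\ge a_{n+1}+2\lambda\langle d,z^+-p\rangle$. Using (3.7), we obtain
$$(1+2\lambda\mu)a_{n+1}\le a_n+2\lambda\mu b_n+\lambda\|s-d\|\,\|z_{n+1}-p\|.$$
By (3.6) and (3.8), the sum of $\|s-d\|^2$ over stage $j$ is at most $32\mu^2\rho^2$. By Cauchy–Schwarz, the sum of $\|s-d\|$ over that stage is $O(2^{-j/2})$, which is summable in $j$. The sum of $\lambda\mu$ over each stage is $10$. Lemma 2.3 with $\alpha_n=2\lambda\mu/(1+2\lambda\mu)$ now gives $z_n\to p$. ∎

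**Remark 3.6.** Part (ii) does not require knowledge of $L$. Run the method with a trial value of $L$. Check $\|Az-Ax\|\le L\|z-x\|$ in stage $0$, and check (3.7), (3.8) and $\|Az\|\ge125L\rho$ in each later step. When a check fails, double the trial value and restart from the same anchor. No check fails once the trial value is a valid Lipschitz constant. The proof of (ii) uses the value of $L$ only through these inequalities.

### 3.2. Pseudomonotone operators

Now let $A$ be pseudomonotone on $H$, with no lower bound on $\|A\|$, and let $C\subset B(x_0,D)$. After a translation and a rescaling, we may assume that $x_0=0$, $L=D=1$ and $\varepsilon=1/N$. Put $U=B(0,1)$ and
$$\varepsilon_1=\frac{\varepsilon}{24},\quad\theta=N^{-3/4},\quad\Lambda=1+\ln\frac1{\varepsilon_1},\quad\gamma=\frac{\theta^2}{2\Lambda},\quad\omega=\frac{\varepsilon_1}{20000\,\theta}.$$
We take $N$ larger than an absolute constant, so that $\theta\le\frac14$, $2\varepsilon_1\le\omega\le\frac12$ and $2\gamma\le\omega^2/16$.

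The method builds a nested family of balls. For each of them, a solution of the VIP on its intersection with $C$ either has small residual on $C$ or lies where $\|A\|$ is large. In the second case, Lemma 3.2 lets us follow the solution outward to a larger ball.

Call $y\in H$ a *$\delta$-point for $G$* if
$$\langle Ac,y-c\rangle\le\delta\|Ac\|\quad\text{for all }c\in G\text{ with }\|Ac\|\ge\varepsilon_1/2.$$
This property passes to subsets of $G$. It is also preserved when both $y$ and $\delta$ are replaced by convex combinations with the same weights.

The next lemma uses Zinkevich's regret bound [24] on small balls, as is done for Goldstein stationary points in [5]. We apply it only to intersections of at most three explicit balls and half-spaces. Its subproblems then have bounded dimension and do not involve $C$.

**Lemma 3.7.** *Let $G$ be nonempty, closed and convex, of diameter at most $2R$, where $R\ge\varepsilon_1$. Let $0<\delta\le R$. A $\delta$-point $y\in G$ for $G$ can be found with $O(R^6\delta^{-4}\varepsilon_1^{-2})$ evaluations of $A$ and no projection onto $C$.*

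*Proof.* Put $\tau=\delta\varepsilon_1/(24R)$, and let $T$ be the least integer exceeding $(4R/\tau)^2$. Let $q$ be a dual solution on $G$ (Lemma 2.1). Given $y\in G$, start from $v_1=y$ and iterate
$$v_{t+1}=P_{G\cap B(y,\delta/2)}\Big(v_t-\frac{\delta}{2\sqrt T}\,e_t\Big),\qquad e_t=\frac{Av_t}{\|Av_t\|}.$$
If some $Av_t$ is zero, then $v_t$ is a $0$-point by pseudomonotonicity, and we return it.

Otherwise put $\ell(w)=\frac1T\sum_{t\le T}\langle e_t,v_t-w\rangle$. Then $\ell(q)\ge0$. Summing the inequalities
$$\|v_{t+1}-w\|^2\le\|v_t-w\|^2-\frac{\delta}{\sqrt T}\langle e_t,v_t-w\rangle+\frac{\delta^2}{4T}$$
gives
$$\ell(w)\le\frac{\delta}{2\sqrt T}<\frac{\delta\tau}{8R}\qquad\text{for }w\in G\cap B(y,\delta/2).\tag{3.10}$$

Suppose that $y$ is not a $\delta$-point, and let $c\in G$ witness this. With $c_t=c+\tau e_t$,
$$\langle Ac_t,v_t-c_t\rangle>(\delta/2-\tau)\|Ac\|-3R\tau\ge0.$$
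Pseudomonotonicity gives $\langle e_t,v_t-c\rangle\ge\tau$ for every $t$, so $\ell(c)\ge\tau$. We may therefore return $y$ whenever $\max_G\ell<\tau$.

If instead $\ell(\bar w)\ge\tau$ for some $\bar w\in G$, take any $w\in G\cap B(y,\delta/4)$. Applying (3.10) at $w+\frac{\delta}{8R}(\bar w-w)$ shows that $\ell(w)<0$. Replace $y$ by its projection onto $G\cap\{\ell\ge0\}$, a set that contains $q$. This moves $y$ by more than $\delta/4$, so it lowers $\|y-q\|^2$ by at least $\delta^2/16$. There are thus at most $64R^2/\delta^2+1$ rounds, each with $T$ evaluations. ∎

For $a\in H$, put
$$\Pi(a)=\{v:\langle a-P_Ca,v-P_Ca\rangle\le0\}\supset C.$$
If $y\in\Pi(a)$, then $\|y-P_Ca\|\le\|y-a\|$. Expanding $\|(1-t)a+ty-P_Ca\|^2$ gives the Frank–Wolfe type estimate (cf. [8])
$$\operatorname{dist}\big((1-t)a+ty,C\big)^2\le(1-t)^2\operatorname{dist}(a,C)^2+t^2\|y-a\|^2,\quad t\in[0,1].\tag{3.11}$$

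**Algorithm 3.8.** Shrinking and expanding ball method.

**Step 1.** Find a $(2\theta/\Lambda)$-point $b_1\in U$ for $U$. Given $b_k$, find a $(2\theta/\Lambda)$-point $y$ in and for $U\cap\Pi(b_k)$, and put $b_{k+1}=(kb_k+y)/(k+1)$. Set $a_0=b_{\lceil\theta^{-2}\rceil}$ and $R_0=2$.

**Step 2.** While $R_j>2\varepsilon_1$, find a $(\theta R_j/\Lambda)$-point $y$ in and for $U\cap\Pi(a_j)\cap B(a_j,R_j)$, and put
$$a_{j+1}=(1-\gamma)a_j+\gamma y,\qquad R_{j+1}=(1-\gamma)R_j.$$
Let $J$ be the last index, and write $K_j=C\cap B(a_j,R_j)$.

**Step 3.** Put $x=P_Ca_J$ and compute (3.3). Return $z$ if $\|r\|\le\varepsilon$.

**Step 4.** Choose indices $J=j_0>j_1>\dots>j_m=0$, with $m=O(\omega^{-2})$, whose successive radii differ by at most $\omega^2/8$. For $i=j_1,\dots,j_m$, do the following.

(a) Run $\mathcal L(x,8\omega)$ until it exits or $\|r\|\le\varepsilon$. Return $z$ if $\|r\|\le\varepsilon$.

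(b) Otherwise take $\lceil128/\varepsilon_1\rceil$ steps of (1.2) on $K_i$, with $\lambda=\frac14$, starting from $x$. Compute each projection onto $K_i$ to within $\varepsilon_1\omega/160$. Replace $x$ by $P_Cw$, where $w$ is the last iterate.

The indices in Step 4 exist because $R_j-R_{j+1}\le2\gamma\le\omega^2/16$.

**Lemma 3.9.** *We have $J\le\Lambda/\gamma$ and $C=K_0\supset K_1\supset\dots\supset K_J\neq\emptyset$. Let $p_j$ solve the VIP on $K_j$. There are multipliers $\nu_j\ge0$, with $\nu_0=0$, such that $-\nu_j(p_j-a_j)\in Mp_j$, and $\nu_j=0$ unless $\|p_j-a_j\|=R_j$.*

*Call $j$* active *if $\nu_jR_j>\varepsilon_1$. If $j$ is not active, then $\operatorname{res}(p_j)\le\varepsilon_1$. If $j$ is active, then*
$$\|Ap_j\|>2000\,\omega,\qquad\|p_i-p_j\|^2\le8(R_i-R_j)\quad(i<j).\tag{3.12}$$

*Proof.* By (3.11), $k^2\operatorname{dist}(b_k,C)^2\le4k$. Thus $\operatorname{dist}(a_0,C)\le\theta R_0$. Also, $a_0\in U$ is a $\theta R_0$-point for $C=K_0$.

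The bound on $J$ follows from $R_j\le2e^{-\gamma j}$. The balls are nested, because $\|a_{j+1}-a_j\|\le R_j-R_{j+1}$.

Each pass of Step 2 increases $\operatorname{dist}(a_j,C)^2/R_j^2$ by at most $4\gamma^2$, by (3.11). If $a_j$ is a $t R_j$-point for $K_j$, then $a_{j+1}$ is a $(t+2\gamma\theta/\Lambda)R_{j+1}$-point for $K_{j+1}$. Since $J\le\Lambda/\gamma$, induction gives
$$\operatorname{dist}(a_j,C)\le2\theta R_j,\qquad a_j\text{ is a }3\theta R_j\text{-point for }K_j.\tag{3.13}$$
In particular, $C$ meets the interior of every ball. So Step 2 is well defined, and $N_{K_j}=N_C+N_{B(a_j,R_j)}$. This yields the multipliers, and
$$\langle Ap_j+\nu_j(p_j-a_j),v-p_j\rangle\ge0,\quad\forall v\in C.\tag{3.14}$$
The claim about inactive indices is immediate.

Let $j$ be active and put $c=P_Ca_j$. Then $\langle p_j-a_j,p_j-c\rangle\ge R_j^2/2$ by (3.13). So (3.14) gives
$$\varepsilon_1R_j/2<\langle Ap_j,c-p_j\rangle.$$
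As $\|c-p_j\|\le R_j$, we first obtain $\|Ap_j\|>\varepsilon_1/2$. We may then use both parts of (3.13), which give $\langle Ap_j,c-p_j\rangle\le5\theta R_j\|Ap_j\|$. Hence $\|Ap_j\|>\varepsilon_1/(10\theta)=2000\,\omega$.

For $i<j$, the point $p_i$ is a dual solution on $K_i$, and $p_j\in K_i$. Therefore $\langle Ap_j,p_i-p_j\rangle\le0$. With (3.14), this gives $\langle p_j-a_j,p_i-p_j\rangle\ge0$. Consequently
$$\|p_i-p_j\|^2\le\|p_i-a_j\|^2-R_j^2\le(2R_i-R_j)^2-R_j^2=4R_i(R_i-R_j)\le8(R_i-R_j).\qquad∎$$

**Theorem 3.10.** *Let $A$ be pseudomonotone and $L$-Lipschitz on $H$. Let $C$ be closed and convex with $x_0\in C\subset B(x_0,D)$, and let $N=LD/\varepsilon\ge2$. A deterministic method, given $x_0,L,D,\varepsilon$, finds $z\in C$ with $\operatorname{res}(z)\le\varepsilon$ using*
$$O(N^{3/2}\log^2N)$$
*projections onto $C$ and $O(N^7)$ evaluations of $A$.*

*Proof.* Normalize as above. By Lemma 2.1, $S_D\ne\emptyset$. If $N$ is below the absolute constant required above, or if $\|A0\|\ge2$, then Theorem 3.5(i) already gives the claim. Otherwise we run Algorithm 3.8.

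*Step 3.* Here $\|x-p_J\|\le R_J\le2\varepsilon_1$. Suppose that $J$ is not active. Then $p_J=P_C(p_J-\lambda Ap_J+\lambda\bar r)$ for some $\bar r$ with $\|\bar r\|\le\varepsilon_1$. So $\|z-p_J\|\le\frac{11}4\varepsilon_1$, and
$$\|r\|\le5\|x-z\|\le\tfrac{95}4\varepsilon_1<\varepsilon.$$
Thus either the algorithm stops, or Step 4 begins with the following invariant for $j=J$:
$$x\in C,\qquad\|x-p_j\|\le\omega,\qquad j\text{ is active}.\tag{3.15}$$

Assume (3.15), let $i$ be the next index, and write $p=p_i$. By (3.12), $\|x-p\|\le2\omega$ and $\|Ax\|\ge1999\,\omega$. In particular, the run $\mathcal L(x,8\omega)$ is allowed.

*Step 4(a) succeeds if $i$ is not active.* Take $\bar r\in Mp$ with $\|\bar r\|\le\varepsilon_1$. By Lemma 3.4(i), the run exits or reaches $\|r\|\le\varepsilon$ within $O(1+\omega/\varepsilon)$ steps.

At an exit, $\|x-p\|\le\frac14\|x-z\|$. So (3.5) gives
$$\langle r,p-z\rangle\ge\tfrac14\|r\|\|x-z\|\ge\tfrac15\|r\|\|z-p\|.$$
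By Lemma 3.4(ii), $2\|z-p\|\le\frac58\|Ax\|\le\|Ap\|$. Applying (3.2) at $p$ gives $\langle r,p-z\rangle\le2\|\bar r\|\|z-p\|$. Since $z\ne p$, we get $\|r\|\le10\varepsilon_1<\varepsilon$.

*Step 4(b) restores (3.15) if $i$ is active.* Let $\|w-p\|\le2\omega$ and $y=P_{K_i}(w-\lambda Aw)$. Since $p=P_{K_i}(p-\lambda Ap)$, we have $\|y-p\|\le\frac52\omega$. Also $\|y-a_i\|\le\|p-a_i\|$ and $\nu_i>\varepsilon_1/2$. So (3.14) gives
$$\langle Ap,y-p\rangle\ge\nu_i\langle p-a_i,p-y\rangle\ge\frac{\varepsilon_1}4\|y-p\|^2.$$
By (3.1) and (3.12), $\langle Ay,y-p\rangle\ge\frac12\langle Ap,y-p\rangle$. Lemma 2.2 then shows that the exact step satisfies
$$\|w^+-p\|^2\le\|w-p\|^2-\tfrac{15}{16}\|w-y\|^2-\frac{\varepsilon_1}{16}\|y-p\|^2\le\Big(1-\frac{\varepsilon_1}{32}\Big)\|w-p\|^2.$$
The inexact projection changes $w^+$ by at most $\varepsilon_1\omega/128$. The computed iterates therefore satisfy
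$$\|w^+-p\|-\frac\omega2\le\Big(1-\frac{\varepsilon_1}{64}\Big)\Big(\|w-p\|-\frac\omega2\Big).$$
They stay within $2\omega$ of $p$ and end within $\omega$ of it. This gives (3.15) for $i$.

The index $0$ is not active, so the algorithm returns a point with residual at most $\varepsilon$.

*Projections onto $K_i$.* To project a point $v$, put $\varphi(t)=P_C(a_i+t(v-a_i))$. If $\|\varphi(1)-a_i\|\le R_i$, then $P_{K_i}v=\varphi(1)$.

Otherwise, since $\|\varphi(0)-a_i\|<R_i$, bisection encloses some $t\in(0,1)$ with $\|\varphi(t)-a_i\|=R_i$. For any such $t$,
$$v-\varphi(t)=\tfrac1t\big(a_i+t(v-a_i)-\varphi(t)\big)+\big(\tfrac1t-1\big)(\varphi(t)-a_i)\in N_{K_i}(\varphi(t)),$$
so $\varphi(t)=P_{K_i}v$. The function $\varphi$ is $\|v-a_i\|$-Lipschitz, and $\|v-a_i\|=O(1)$ because $\|A0\|<2$. Thus $O(\log N)$ projections onto $C$ give the required accuracy.

*Counting.* Steps 1 and 2 use $O(\Lambda^2\theta^{-2})=O(N^{3/2}\log^2N)$ projections. Step 4 uses
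$$O(\omega^{-2}N\log N)=O(\theta^2N^3\log N)=O(N^{3/2}\log N)$$
projections and evaluations. There are $O(\Lambda^2\theta^{-2})$ calls to Lemma 3.7, each with $O(\Lambda^4\theta^{-4}N^2)$ evaluations. The total number of evaluations is $O(N^{13/2}\log^6N)=O(N^7)$. ∎

## 4. EXAMPLES

In this section, $H$ is infinite-dimensional and, after rescaling, $L=D=1$ and $x_0=0$. A *method* is a deterministic procedure that queries $A$ and $P_C$ adaptively, at arbitrary points of $H$, and then outputs a point. The number of queries is bounded by an arbitrary finite function of $\varepsilon$.

We use the resisting oracle technique of Nemirovsky [15] (see also [14, 16]): hidden directions are chosen orthogonal to all earlier queries. The feasible sets have the form $C=V\cap B(0,1)$ for a closed subspace $V$, so $P_Cx$ is a radial truncation of $P_Vx$.

**Lemma 4.1.** *Let $u\in C$ and $u^*\in V$ satisfy $\|u^*\|\le\frac12$ and $\langle Au,u-u^*\rangle\ge0$. Then $\operatorname{res}(u)\ge\frac14\|P_VAu\|$.*

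*Proof.* Any $r\in Mu$ satisfies $P_Vr=P_VAu+\nu u$, where $\nu\ge0$, and $\nu=0$ unless $\|u\|=1$. Hence $\nu/2\le\langle r,u-u^*\rangle\le\frac32\|r\|$. So $\|P_VAu\|\le\|r\|+\nu\le4\|r\|$. ∎

**Example 4.2.** Write $H=H'\times H'\times\mathbb R$. Let $e_0,\dots,e_{2m-1}\in H'$ be orthonormal, and put $\beta=1/(2\sqrt{2m})$. Define
$$A(x,y,t)=(y,\ \beta e_0-x,\ 1),\qquad V=V_1\times V_2\times\{0\},$$
$$V_1=\operatorname{span}\{e_{2i}+e_{2i+1}:0\le i<m\},\qquad V_2=\operatorname{span}\{e_0,\ e_{2i-1}+e_{2i}:1\le i<m\}.$$
The operator $A$ is monotone and $1$-Lipschitz, and $\|Au\|\ge1$ everywhere. The point
$$u^*=\Big(\beta\sum_i(-1)^i(e_{2i}+e_{2i+1}),\,0,\,0\Big)$$
has norm $\frac12$ and satisfies $P_VAu^*=0$. So Lemma 4.1 applies at every $u\in C$.

Let $u=\big(\sum t_i(e_{2i}+e_{2i+1}),y,0\big)\in C$ with $t_{m-1}=0$. Then $\beta$ is a signed sum of the $m$ numbers $\beta-t_0$ and $t_{i-1}+t_i$. Therefore
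$$\|P_VAu\|^2\ge(\beta-t_0)^2+\tfrac12\sum_{i=1}^{m-1}(t_{i-1}+t_i)^2\ge\frac{\beta^2}{2m},$$
and $\operatorname{res}(u)\ge1/(16m)$.

Fix $e_0$ in advance; this determines $A$. At the $k$-th projection query, choose $e_k$ orthogonal to the $H'$-components of all queries so far, and require the same of all later $e_i$. The answer then depends only on $e_0,\dots,e_k$. After at most $2m-2$ projections, $e_{2m-1}$ can still be chosen orthogonal to the components of the output. So the output is infeasible or has residual at least $1/(16m)$.

**Example 4.3.** For $\xi\in\mathbb R^m$, put $Z_0=0$ and
$$Z_i(\xi)=\sum_{l\le i}e^{-\xi_l},\qquad\pi_i(\xi)=\min\{1,Z_i\}-\min\{1,Z_{i-1}\},\qquad q(\xi)=\frac{\pi(\xi)}{\|\pi(\xi)\|}.$$
Note that $\pi_1>0$.

*The map $q$ is $2$-Lipschitz.* It is locally Lipschitz. Where $Z_{j-1}<1<Z_j$, we have $d\pi_i=-\pi_i\,d\xi_i$ for $i<j$, $d\pi_j=\sum_{i<j}\pi_i\,d\xi_i$, and $d\pi_i=0$ for $i>j$. Where $Z_m<1$, the first formula holds for all $i$. Thus $\|d\pi\|\le2\|\pi\|\|d\xi\|$ almost everywhere, which proves the claim.

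*The map $-q$ is quasimonotone.* The weights $w_i(\xi)=\pi_i(\xi)e^{\xi_i}$ have the form $(1,\dots,1,t,0,\dots,0)$ with $0<t\le1$. The convex function $f_\xi(\zeta)=\sum_iw_i(\xi)e^{-\zeta_i}$ satisfies
$$f_\xi(\xi)=\min\{1,Z_m(\xi)\},\qquad\nabla f_\xi(\xi)=-\pi(\xi).$$
The sets $E_\xi=\{f_\xi\le f_\xi(\xi)\}$ are totally ordered by inclusion. Indeed, any two weight vectors are comparable, and all weights equal $1$ when $f_\xi(\xi)<1$. If $\langle-\pi(\xi),\zeta-\xi\rangle>0$, then $\zeta\notin E_\xi$. Hence $\xi\in E_\zeta$, and convexity gives $\langle-\pi(\zeta),\zeta-\xi\rangle\ge0$.

Now let $a_1,b_1,\dots,a_m,b_m$ be orthonormal. Put $\beta=2+\ln m$, $h=1/(2\beta\sqrt{2m})$, and
$$V=\{x:\langle a_i-b_i,x\rangle=0\ \ \forall i\},\qquad\xi_i(x)=\langle a_i,x\rangle/h-2,$$
$$Ax=-\tfrac13\max\{0,\,h-\operatorname{dist}(x,V)\}\sum_iq_i(\xi(x))\,a_i.$$
This operator is $1$-Lipschitz, sequentially weakly continuous and quasimonotone on $H$. It has no zero in $C$. So it is pseudomonotone on $C$ by Lemma 2.4, and $S_D\ne\emptyset$ by Lemma 2.1.

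The point $u^*=h\beta\sum(a_i+b_i)$ has norm $\frac12$, and $Z_m(\xi(u^*))=1$. Let $x\in C$ satisfy $\langle b_m,x\rangle=0$, and write $\xi=\xi(x)$. Then $\xi_m=-2$, so $f_\xi(\xi(u^*))\le1=f_\xi(\xi)$. By convexity, $\langle Ax,x-u^*\rangle\ge0$. Since $\|P_VAx\|=h/(3\sqrt2)$, Lemma 4.1 gives
$$\operatorname{res}(x)>h/17.\tag{4.1}$$

After $k$ projections, the adversary has fixed $a_1,\dots,a_{k+1}$ and $b_1,\dots,b_k$. All other vectors will be orthogonal to the queries made so far.

Consider an evaluation at $x$. The number $\operatorname{dist}(x,V)^2=\frac12\sum\langle a_i-b_i,x\rangle^2$ is already determined. If it is at least $h^2$, then $Ax=0$. Otherwise $|\langle a_{k+1},x\rangle|<\sqrt2\,h$, because $\langle b_{k+1},x\rangle=0$. Then $Z_{k+1}(\xi(x))>1$, so $Ax$ involves only vectors already fixed. Thus evaluations never force the adversary to fix a new vector.

At the next projection, the adversary fixes $b_{k+1}$ and $a_{k+2}$, orthogonal to all queries including the current one. This determines the answer. After at most $m-1$ projections, $b_m$ can still be chosen orthogonal to the output. So the output is infeasible or satisfies (4.1).

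**Theorem 4.4.** *Let $H$ be infinite-dimensional and let $N=LD/\varepsilon$ be large. Consider problems with $x_0\in C\subset B(x_0,D)$, $S_D\ne\emptyset$, and $A$ $L$-Lipschitz and sequentially weakly continuous on $H$. A deterministic method that always reaches residual $\varepsilon$ needs, in the worst case and whatever its finite budget of evaluations:*

(i) *$\Omega(N)$ projections for monotone $A$ with $\|Ax\|\ge LD$ on $C$;*

(ii) *$\Omega(N^2/\log^2N)$ projections for $A$ quasimonotone on $H$;*

(iii) *$\Omega(N^2/\log^2N)$ projections if $A$ is only assumed pseudomonotone on $C$, even when $\|Ax\|\ge LD$ on $C$.*

*Proof.* For (i), use Example 4.2 with the largest $m$ such that $16m<N$. For (ii), use Example 4.3 with the largest $m$ such that $h\ge17\varepsilon$.

For (iii), fix a unit vector $e$ and carry out Example 4.3 with all $a_i,b_i$ orthogonal to $e$. Replace $V$ by $V\cap e^\perp$ and $A$ by $A+e$. The new operator is pseudomonotone on the new set $C$, and $\|Ax+e\|\ge1$ everywhere. Estimate (4.1) and the adversary's argument are unchanged. ∎

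**Remark 4.5.** Part (i) shows that the order $1/\varepsilon$ in Theorem 3.5 is optimal. Part (ii) shows that the dependence on $g$ there cannot be removed, and that Theorem 3.10 does not extend to quasimonotone operators. We have not determined the exact dependence on $g$. The optimal projection exponent for pseudomonotone operators also remains open; it lies between $1$ and $3/2$.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] Y. Cai, A. Oikonomou and W. Zheng, *Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion*, Proc. ICML, 2024.

[3] R.W. Cottle and J.C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl., 75 (1992), 281–295.

[4] J.-P. Crouzeix and J.A. Ferland, *Criteria for differentiable generalized monotone maps*, Math. Program., 75 (1996), 399–406.

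[5] A. Cutkosky, H. Mehta and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, Proc. ICML, 2023.

[6] C.D. Dang and G. Lan, *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Comput. Optim. Appl., 60 (2015), 277–310.

[7] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Proc. COLT, 2020.

[8] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), 95–110.

[9] N. Hadjisavvas and S. Schaible, *Quasimonotone variational inequalities in Banach spaces*, J. Optim. Theory Appl., 90 (1996), 95–111.

[10] S.A. Kajola, O.K. Narain and A. Maharaj, *An inertial Tseng algorithm for solving quasimonotone variational inequality and fixed point problem in Hilbert spaces*, Nonlinear Funct. Anal. Appl., 29(3) (2024), 781–802.

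[11] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Mat. Metody, 12 (1976), 747–756.

[12] S. Lee and D. Kim, *Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems*, Proc. NeurIPS, 2021.

[13] H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl., 77 (2020), 491–508.

[14] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] A.S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), 153–175.

[16] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021), 1–35.

[17] M.V. Solodov and B.F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim., 37 (1999), 765–776.

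[18] K.K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh, *Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method*, Proc. NeurIPS, 2020.

[19] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 38 (2000), 431–446.

[20] M. Wang, H. Liu and J. Yang, *A reconsideration of quasimonotone variational inequality problems*, arXiv:2506.09389.

[21] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., 66 (2002), 240–256.

[22] J.C. Yao, *Variational inequalities with generalized monotone operators*, Math. Oper. Res., 19 (1994), 691–705.

[23] T. Yoon and E.K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, Proc. ICML, 2021.

[24] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, Proc. ICML, 2003.
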